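# Lower Bounds on the Error of Rescaled Gradient-Enhanced Gaussian Processes with Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The condition number of the gradient-enhanced Gaussian covariance matrix can be kept below a threshold $\kappa_{\max}$ by rescaling the data and adding a nugget. This paper determines how much accuracy such a method can retain when the function of interest is a polynomial, the $n$ evaluation points in $d$ dimensions are fixed, and $\kappa_{\max}\to\infty$. Consider almost any polynomial of a given degree $p\ge 6$, almost any set of points, and large $n$. The smallest uniform error over all diagonal rescalings, nuggets, and hyperparameters is then $\kappa_{\max}^{-1/2+\Theta(n^{-1/d})}$. With the nugget of Marchildon and Zingg and maximum likelihood hyperparameters, the smallest error over all diagonal rescalings is the larger quantity $\kappa_{\max}^{-1/2+\Theta(n^{-1/(d+1)})}$. The same estimate holds for diagonal preconditioning. The loss occurs because the likelihood drives the hyperparameters to zero as powers of the nugget, with exponents set by the Newton polytope of the polynomial. For the two-dimensional Rosenbrock function, almost any ten points, and a fixed isotropic rescaling, these exponents are $1/8$ and $1/4$ and the error has exact order $\kappa_{\max}^{-1/4}$.

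**Keywords** Gaussian process · Condition number · Maximum likelihood · Newton polytope

**Mathematics Subject Classification (2020)** 60G15 · 65D12 · 65F35

## 1 Introduction

A Gaussian process (GP) turns evaluations of a function into a surrogate whose length scales are usually selected by maximizing the marginal likelihood [12]. Gradient evaluations make the surrogate more accurate, but they also aggravate the ill-conditioning of the covariance matrix.

Rescaling the inputs was suggested as a remedy in [14]. Marchildon and Zingg [7] proved that a suitable rescaling and a nugget proportional to $1/(\kappa_{\max}-1)$ keep the condition number below $\kappa_{\max}$ over a range of isotropic hyperparameters. They later covered all hyperparameters with a diagonal preconditioner [8]. Two observations in Section 10.2 of [7] motivate the present work. First, the accuracy of the surrogate depends on the rescaling, which raises the question of what the best rescaling could achieve. Second, for the Rosenbrock function the two fitted hyperparameters vary with the rescaling factor with log-log slopes of $-1.9$ and $-1.8$, rather than $-2$. The nugget was proposed as the cause, but its effect was not derived.

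The closest earlier lower bound is the uncertainty relation of Schaback [13], which bounds the worst-case interpolation error from below by the square root of the smallest eigenvalue of a kernel matrix. The worst function changes with the hyperparameters. The relation therefore does not limit the error for a fixed function to which the hyperparameters have been tuned.

The connection between long length scales and polynomials, known as the flat limit, was found in [3] and developed for kernel matrices and GP regression in [2,1]. The analysis in [1] uses a single length scale and leaves the marginal likelihood aside because it diverges. Likelihood surfaces for linear data were explored in [4], and constant data were proven to give infinite length scales in [6]. For univariate monomials, [15] analyzes the estimated variance and studies the length scale numerically. More recently, lower bounds on the estimated length scale of a fixed univariate function as $n\to\infty$ were obtained in [10], and data generated by a GP were treated in [11]. To our knowledge, none of these works determines how the fitted hyperparameters or the error depend on $\kappa_{\max}$.

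The present paper does so for polynomials, the class to which the test function of [7] belongs. The points are fixed and $\kappa_{\max}\to\infty$. For almost every polynomial of a given degree $p\ge6$, almost every set of points, and large $n$, the exponent of the best possible error falls short of $1/2$ by an amount of order $n^{-1/d}$. With the nuggets of [7,8] and maximum likelihood, the shortfall has order $n^{-1/(d+1)}$, and no diagonal rescaling reduces this order.

Sections 2 and 3 give the notation and the surrogate. Section 4 describes the covariance matrix for small hyperparameters and bounds the error from above. Lower bounds that hold for all hyperparameters are derived in Section 5, and the maximizers of the likelihood are located in Section 6. Section 7 combines these results and treats the Rosenbrock test case. The longer proofs follow the references.

## 2 Notation

The matrix $\mathsf X$ holds $n\ge2$ distinct points $\boldsymbol x_j=(x_{j1},\dots,x_{jd})$ in $\Omega=[-1,1]^d$, and $N=n(d+1)$. For a function $g$, the vector $Tg\in\mathbb R^N$ lists the values of $g,\partial_1g,\dots,\partial_dg$ at these points, in $d+1$ blocks. Multi-indices are denoted by $\alpha$ and $\beta$, and $|a|=\sum_l a_l$ for a nonnegative vector $a$.

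The function of interest $f$ is a nonconstant polynomial with total degree $p$ and degree $p_l$ in $x_l$. It has *full degree* if $p_l=p$ for every $l$, which is true of almost every polynomial of degree $p$. The set of exponents that occur in $f$ is $\mathcal S$. Its convex hull is the Newton polytope, which has the support function
$$h(a)=\max_{\alpha\in\mathcal S}a\cdot\alpha .$$

The points are *generic* if any $n$ distinct monomials are linearly independent on them. This excludes the zero sets of countably many nonzero polynomials in $\mathsf X$, so almost every $\mathsf X$ is generic. Generic points differ from each other in every coordinate.

The constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and $O(1)$ may depend on $f$ and $\mathsf X$. Unless stated otherwise, they do not depend on the rescaling, the hyperparameters, or the nugget. For symmetric matrices these symbols compare quadratic forms.

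## 3 Gaussian process and rescaling of the data

In the original coordinates the Gaussian kernel is
$$k(\boldsymbol x,\boldsymbol x')=e^{-\sum_l\phi_l(x_l-x_l')^2},\qquad \phi_l>0. \tag{1}$$
Applying $T$ to both arguments gives the positive definite matrix $\mathsf K$. The smallest and largest of the $\phi_l$ are $\phi_{\min}$ and $\phi_{\max}$.

A rescaling multiplies the $l$-th coordinate by $\gamma_l>0$. The hyperparameters in the new coordinates are $\theta_l=\phi_l/\gamma_l^2$. With a nugget $\eta\ge0$, the matrix that has to be factored is
$$\mathsf K_\nabla+\eta\mathsf I=\mathsf W^{-1/2}\Sigma\,\mathsf W^{-1/2},\qquad \Sigma=\mathsf K+\eta\mathsf W,\qquad \mathsf W=\operatorname{diag}(\mathsf I,\gamma_1^2\mathsf I,\dots,\gamma_d^2\mathsf I). \tag{2}$$
Its condition number is denoted by $\kappa$.

Let $\boldsymbol y=Tf$ and $\boldsymbol e=T1$. The constant mean $\hat\mu$ minimizes $(\boldsymbol y-\hat\mu\boldsymbol e)^T\Sigma^{-1}(\boldsymbol y-\hat\mu\boldsymbol e)$, and $q$ is the minimum value. The surrogate is
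$$\mu_f=\hat\mu+g,\qquad g(\boldsymbol x)=\boldsymbol c^TTk(\boldsymbol x,\cdot),\qquad \boldsymbol c=\Sigma^{-1}(\boldsymbol y-\hat\mu\boldsymbol e). \tag{3}$$
Its error is $u=\mu_f-f$, and we study $E=\max_\Omega|u|$. The definitions give
$$Tu=-\eta\mathsf W\boldsymbol c,\qquad q=\boldsymbol c^T\mathsf K\boldsymbol c+\eta\,\boldsymbol c^T\mathsf W\boldsymbol c\le \boldsymbol y^T\mathsf K^{-1}\boldsymbol y. \tag{4}$$

Once the mean and the variance have been optimized, maximizing the marginal likelihood amounts to minimizing
$$J=N\ln q+\ln\det\Sigma . \tag{5}$$
The hyperparameters in [7, Eq. (12)] thus solve
$$\min_\theta J\quad\text{such that}\quad\kappa\le\kappa_{\max}, \tag{6}$$
with $\gamma$ held constant during the minimization. The *preconditioning method* of [8] instead minimizes $J$ over $\phi$ with $\gamma_l^2=2\phi_l$, so that $\theta_l=1/2$.

The nuggets of both methods have the form
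$$\eta=\frac{\eta_0}{\kappa_{\max}-1},\qquad \eta_0=\eta_0(n,d)\ge n . \tag{7}$$
With this nugget, the constraint in Eq. (6) holds whenever all $\theta_l\le1/2$. Indeed, when its rows are grouped by point, $\mathsf K_\nabla$ is then a positive definite matrix with $n$ diagonal blocks of norm one. Its largest eigenvalue is at most $n$, and $\kappa\le1+n/\eta\le\kappa_{\max}$.

## 4 The covariance matrix for small hyperparameters

The following lemma is a version of the flat-limit expansion [3,2] that is uniform in the ratios of the $\phi_l$.

**Lemma 1** *There is a $\phi_0\in(0,1)$ such that, for any fixed finite set of exponents $\mathcal A\supseteq\mathcal A_0=\{0,\dots,2n-1\}^d$ and for $\phi_{\max}\le\phi_0$,*
$$\mathsf K\asymp\sum_{\alpha\in\mathcal A}\phi^\alpha\,(Tx^\alpha)(Tx^\alpha)^T. \tag{8}$$

*Proof* Let $z$ be normal with mean zero and covariance $2\mathsf I$, and let $\xi_l=\sqrt{\phi_l}\,z_l$. Then
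$$k(\boldsymbol x,\boldsymbol x')=\mathbb E\,e^{i\xi\cdot(\boldsymbol x-\boldsymbol x')},\qquad \boldsymbol v^T\mathsf K\boldsymbol v=\mathbb E\,|\boldsymbol v^TTe^{i\xi\cdot\boldsymbol x}|^2 . \tag{9}$$
Replace each factor $e^{i\xi_lx_l}$ by its Hermite interpolant at the nodes $x_{1l},x_{1l},\dots,x_{nl},x_{nl}$. This leaves $Te^{i\xi\cdot\boldsymbol x}$ unchanged.

In the tensor Newton basis $\pi_\alpha$, $\alpha\in\mathcal A_0$, the product of the interpolants has coefficients $\xi^\alpha\epsilon_\alpha(\xi)$. By the Hermite–Genocchi formula, $\epsilon_\alpha$ is bounded and continuous with $\epsilon_\alpha(0)=i^{|\alpha|}/\alpha!$. Thus
$$\boldsymbol v^T\mathsf K\boldsymbol v=\mathbb E\,\Big|\sum_{\alpha\in\mathcal A_0}\phi^{\alpha/2}(\boldsymbol v^TT\pi_\alpha)\,z^\alpha\epsilon_\alpha(\xi)\Big|^2 .$$
As $\phi_{\max}\to0$, the variables $z^\alpha\epsilon_\alpha(\xi)$ converge in mean square to linearly independent limits. Hence $\boldsymbol v^T\mathsf K\boldsymbol v\asymp\sum_\alpha\phi^\alpha(\boldsymbol v^TT\pi_\alpha)^2$ for small $\phi_{\max}$.

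Each $\pi_\alpha$ is a combination of the $x^\beta$ with $\beta\le\alpha$, and conversely. Since $\phi^\alpha\le\phi^\beta$ for such $\beta$, Eq. (8) holds for $\mathcal A_0$. Finally, division by the polynomials $\prod_j(x_l-x_{jl})^2$ shows that every $Tx^\alpha$ is a combination of the $Tx^\beta$ with $\beta\le\alpha$ and $\beta\in\mathcal A_0$. Further exponents therefore change only the constants. ∎

For a polynomial $P=\sum P_\alpha x^\alpha$, let $\|P\|_\phi^2=\sum P_\alpha^2\phi^{-\alpha}$. Inverting Eq. (8) gives, for $\phi_{\max}\le\phi_0$,
$$\boldsymbol v^T\mathsf K^{-1}\boldsymbol v\asymp\min\{\|P\|_\phi^2:\ TP=\boldsymbol v,\ P\text{ has exponents in }\mathcal A\}. \tag{10}$$
In particular $q\lesssim\|f\|_\phi^2$, which leads to an upper bound on the error.

**Proposition 1** *Let $\mathsf X$ be generic, let $\delta>0$, and let $\phi_l=\eta^{a_l}$ with all $a_l\ge\delta$. Suppose that $h(a)<1$ and that at most $n$ exponents satisfy $a\cdot\alpha<1$. Then, for small $\eta$ and every rescaling, $E\lesssim\eta^{(1-h(a))/2}$, with a constant that may depend on $\delta$.*

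*Proof* We have $q\lesssim\eta^{-h(a)}$. Eqs. (4) and (9) and the Cauchy–Schwarz inequality give $|\partial^\alpha g|\le C_\alpha(\phi^\alpha q)^{1/2}$. If $a\cdot\alpha\ge1$, then $\partial^\alpha(f-\hat\mu)=0$, and so $|\partial^\alpha u|\le C_\alpha\sqrt{\eta q}$.

Taylor's theorem of order $\lceil1/\delta\rceil$ now gives $u=P+O(\sqrt{\eta q})$ on $\Omega$, where $P$ contains only exponents with $a\cdot\alpha<1$. By Eq. (4), $|u(\boldsymbol x_j)|\le\sqrt{\eta q}$. Since the points are generic, the coefficients of $P$ are $O(\sqrt{\eta q})$. ∎

## 5 Bounding the error from below

### 5.1 Relations for the error

The points need not be generic anywhere in Section 5. The operators $A_l=x_l+\partial_l/(2\phi_l)$ commute and satisfy $A_lk(\cdot,\boldsymbol x')=x_l'\,k(\cdot,\boldsymbol x')$. Therefore $P(A)g=0$ for every polynomial $P$ with $TP=0$, and
$$P(A)u=P(A)(\hat\mu-f). \tag{11}$$
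This differential equation allows the derivatives of $u$ to be bounded by $E$.

**Lemma 2** *For each fixed $\beta$ we have $\max_\Omega|\partial^\beta u|\lesssim E\prod_l\max(1,\phi_l)^{\beta_l}$.*

*Proof* See Section 9. ∎

The next lemma shows that a small error requires small $\phi_l$. Let $D$ be the smallest integer with $\binom{D+d}{d}>N$. Since $D^d/d!\le\binom{D-1+d}{d}\le N$, we have $D\le(d!\,N)^{1/d}$.

**Lemma 3** *For every $l$,*
$$E\gtrsim\min(1,\phi_l)^{2n}\qquad\text{and}\qquad E\gtrsim\min(1,\phi_{\min})^{D}. \tag{12}$$

*Proof* Fix $P\ne0$ with $TP=0$. The right side of Eq. (11) is a polynomial whose leading homogeneous part is minus the product of those of $P$ and $f$. This part is nonzero and does not depend on $\phi$ or $\hat\mu$. Hence $\max_\Omega|P(A)u|\gtrsim1$.

On the other hand, $P(A)$ is a fixed combination of products of at most $\deg P$ factors $x_l$ or $\partial_l/(2\phi_l)$. By Lemma 2, each factor of the second kind contributes at most a constant times $\max(1,1/\phi_l)$. The first bound follows with $P=\prod_j(x_l-x_{jl})^2$. The second follows with a $P$ of degree at most $D$, which exists by the definition of $D$. ∎

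### 5.2 Bounds for all rescalings and hyperparameters

Small $\phi_l$ also cause an error, because the surrogate then needs large coefficients $\boldsymbol c$ to imitate a polynomial. Let
$$\theta_+=\max(1,\theta_1,\dots,\theta_d),\qquad \lambda=\lambda_{\min}(\mathsf K_\nabla).$$

**Proposition 2** *The following bounds hold for every rescaling, all hyperparameters, and every $\eta\ge0$.*

*(a) If $p_l\ge3$, then $E\gtrsim\min\{1,\ (\eta/\theta_+)^{1/2}\phi_l^{(3-p_l)/2}\}$.*

*(b) If $f$ has full degree $p\ge5$, then $E\gtrsim\min\{1,\ \lambda^{1/2}\phi_{\min}^{(5-p)/2}\}$.*

*Proof* By Lemma 3 we may assume that $\phi_{\max}$ is below a small constant. In part (b), choose $l$ with $\phi_l=\phi_{\min}$. Write $\varphi=\phi_l$ and $x=x_l$. Fix the other coordinates in $[-1,1]$ so that $f$ has degree $p_l$ along the resulting line, with leading coefficient $f_*\ne0$.

Let $c_{j0}$ and $c_{ji}$ be the entries of $\boldsymbol c$ for the value and the $i$-th derivative at $\boldsymbol x_j$. Along the line,
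$$U(x):=g\,e^{\varphi x^2}=\sum_j\zeta_j\Big[c_{j0}+2\varphi(x-x_{jl})c_{jl}+\sum_{i\ne l}2\phi_i(x_i-x_{ji})c_{ji}\Big]e^{2\varphi x_{jl}x},$$
where $0<\zeta_j\le1$ does not depend on $x$. For fixed $m$, the Taylor coefficient of $x^m$ in $U$ is $O(\varphi^mB)$, where
$$B=\sum_j\Big(|c_{j0}|+|c_{jl}|+\sum_{i\ne l}\phi_i|c_{ji}|\Big).$$
The same bound follows for $g'e^{\varphi x^2}=U'-2\varphi xU$. By Lemma 2, the corresponding coefficient of $u'e^{\varphi x^2}$ is $O(E)$.

The coefficient of $x^{p_l-1+2r}$ in $f'e^{\varphi x^2}$ is $\varphi^r(p_lf_*/r!+O(\varphi))$. Since $f'=g'-u'$, we obtain
$$\varphi^r\lesssim E+\varphi^{p_l-1+2r}B,\qquad r=0,1,\dots,2n . \tag{13}$$
For $r>2n$, Lemma 3 gives $\varphi^r\le\varphi^{2n}\lesssim E$. Thus Eq. (13) holds for all $r\ge0$ with a single constant.

(a) We may assume $\eta>0$. Eq. (4) and Lemma 2 give $|c_{j0}|\le E/\eta$ and $|c_{ji}|\lesssim E\theta_i/(\eta\phi_i)$. Hence $B\lesssim E\theta_+/(\eta\varphi)$. With $Z=(\eta/\theta_+)^{1/2}\varphi^{(3-p_l)/2}$, Eq. (13) yields
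$$E\gtrsim\min(\varphi^r,\ Z^2\varphi^{-r-1}).$$
If $Z\ge1$, take $r=0$. Otherwise take the $r$ with $\varphi^{r+1}<Z\le\varphi^r$.

(b) Since $\mathsf K\succeq\lambda\mathsf W$, the first $n$ diagonal entries of $\mathsf K^{-1}$ are at most $1/\lambda$. By Eq. (10) there is a $P$ with exponents in $\mathcal A_0$ and $\|P\|_\phi^2\lesssim1/\lambda$ such that $TP$ is the unit vector for the value at $\boldsymbol x_j$. Then $T[(x_i-x_{ji})P]$ is the unit vector for the $i$-th derivative at $\boldsymbol x_j$, and
$$\|(x_i-x_{ji})P\|_\phi^2\lesssim1/(\lambda\varphi).$$
A second use of Eq. (10) gives $\operatorname{tr}\mathsf K^{-1}\lesssim1/(\lambda\varphi)$, so that $\lambda_{\min}(\mathsf K)\gtrsim\lambda\varphi$.

Since $\boldsymbol c^T\mathsf K\boldsymbol c\le q\lesssim\varphi^{-p}$, it follows that $B\lesssim\lambda^{-1/2}\varphi^{-(p+1)/2}$. With $Z=\lambda^{1/2}\varphi^{(3-p)/2}$, Eq. (13) becomes
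$$\varphi^r\le C(E+\varphi^{2r}/Z).$$
The smallest $r\ge0$ with $\varphi^r\le Z/(2C)$ gives $E\gtrsim\varphi^r\gtrsim\min(1,Z\varphi)$. ∎

The two sources of error can now be balanced.

**Theorem 1** *The following bounds hold for any distinct points, every rescaling, all hyperparameters, and every $\eta\ge0$.*

*(a) If $f$ has degree at least three in some variable, then $E\gtrsim\min(1,\eta/\theta_+)^{1/2}$.*

*(b) If $f$ has full degree $p\ge6$, then $E\gtrsim\kappa^{-D/(2D+1)}$.*

*Proof* If $\phi_{\max}>1$, then $E\gtrsim1$ by Lemma 3. Part (a) thus follows from Proposition 2(a). For full degree $p\ge6$, the two parts of Proposition 2 similarly give
$$E\gtrsim\min\Big\{1,\ \Big(\frac{\lambda+\eta/\theta_+}{\phi_{\min}}\Big)^{1/2}\Big\}. \tag{14}$$
The diagonal entries of $\mathsf K_\nabla$ are $1$ and $2\theta_l$, so $\kappa\ge\theta_+/(\lambda+\eta)$ and $\lambda+\eta/\theta_+\ge1/\kappa$. Unless $E\gtrsim1$, we therefore have both $E^2\gtrsim1/(\kappa\phi_{\min})$ and $E\gtrsim\phi_{\min}^D$. Eliminating $\phi_{\min}$ gives $E^{2D+1}\gtrsim\kappa^{-D}$. ∎

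*Remark 1* The guarantee in [7] concerns a range of $\theta$ that is bounded in terms of $n$ and $d$, and the method of [8] has $\theta_+=1$. In both settings, part (a) gives $E\gtrsim\kappa_{\max}^{-1/2}$. This applies to the Rosenbrock function, for which $p_1=4$.

## 6 Maximizing the marginal likelihood

### 6.1 A piecewise linear form of the likelihood

In this section $f$ depends on every variable, $\mathsf X$ is generic, $n>|\mathcal S|$, and $0<\eta<1$. The first block of $\boldsymbol y$ is then nonconstant and the other blocks are nonzero. We write
$$L=\ln(1/\eta),\qquad\phi_l=\eta^{a_l},\qquad\gamma_l^2=\eta^{b_l}.$$

The vectors $Tx^\alpha$ and the unit vectors of $\mathbb R^N$ are called *generators*, and each is given a *level*. The level of $Tx^\alpha$ is $a\cdot\alpha$. A unit vector has level $1$ in the block of function values and level $1+b_l$ in the block of $\partial_l$. Let $V(t)$ be the span of the generators of level at most $t$, and define
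$$s=\min\{t:\boldsymbol y\in V(t)+\mathbb R\boldsymbol e\},\qquad w=\text{the smallest total level of a basis of generators}.$$

**Lemma 4** *If $\phi_{\max}\le\phi_0$, then*
$$J=(Ns-w)L+O(1). \tag{15}$$

*Proof* By the end of the proof of Lemma 1, exponents outside $\mathcal A_0$ change neither $V(t)$ nor $w$. Over the remaining finite family of generators, Lemma 1 gives
$$\Sigma\asymp\sum_{\boldsymbol v}\eta^{\operatorname{level}(\boldsymbol v)}\boldsymbol v\boldsymbol v^T.$$
The Cauchy–Binet formula then gives $\det\Sigma\asymp\eta^w$. Also,
$$q\asymp\min\Big\{\sum_{\boldsymbol v}z_{\boldsymbol v}^2\,\eta^{-\operatorname{level}(\boldsymbol v)}:\ \sum_{\boldsymbol v}z_{\boldsymbol v}\boldsymbol v\in\boldsymbol y+\mathbb R\boldsymbol e\Big\}.$$
The family has finitely many subfamilies. Hence some admissible representation uses only levels at most $s$ and has bounded coefficients. For the same reason, the distance from $\boldsymbol y$ to the span of $\boldsymbol e$ and the generators of level below $s$ is $\gtrsim1$. Every admissible representation thus has a coefficient of size $\gtrsim1$ at a level of at least $s$. Therefore $q\asymp\eta^{-s}$. ∎

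The remaining hyperparameters are covered by the following lemma.

**Lemma 5** *If $\phi_{\max}\ge\phi_0$, then $J\ge n\sum_l\max\{0,\ln(\eta\gamma_l^2)\}-O(1)$.*

*Proof* Divide the rows and columns of $\mathsf K$ in the block of $\partial_l$ by $\sqrt{\phi_l}$. The result is the gradient-enhanced matrix with unit hyperparameters at the points $(\sqrt{\phi_l}\,x_{jl})_l$, and it is continuous in $\phi\in[0,\infty)^d$. Generic points differ in every coordinate. This matrix is therefore positive definite for $\phi\neq0$, and its entries that couple different points tend to zero as $\phi_{\max}\to\infty$. By compactness, it is $\asymp\mathsf I$ for $\phi_{\max}\ge\phi_0$.

Thus $\Sigma\asymp\operatorname{diag}(\mathsf I,\sigma_1\mathsf I,\dots,\sigma_d\mathsf I)$ with $\sigma_l=\phi_l+\eta\gamma_l^2$. It follows that $q\gtrsim\max(1,1/\sigma_l)$ for each $l$, and that
$$J=n\ln q+n\sum_l\ln(q\sigma_l)+O(1),$$
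which gives the bound. ∎

### 6.2 The role of the Newton polytope

Let $H(a)=h(a)$ when the rescaling is held constant, and let $H(a)=h(a)-|a|/(d+1)$ for the preconditioning method. In both cases $H$ is convex and homogeneous, and $H(a)\ge\max_la_l/(d+1)$ for $a\ge0$. Define
$$\omega=\underset{a\ge0,\ H(a)\le1}{\operatorname{argmax}}\ \prod_l a_l,\qquad t_n=\Big(\frac{d}{(d+1)!\,N\prod_l\omega_l}\Big)^{1/(d+1)}. \tag{16}$$
The maximizer is unique because $\sum_l\ln a_l$ is strictly concave. For $H=h$, the set $\{\alpha\ge0:\omega\cdot\alpha\le1\}$ is the coordinate simplex of least volume that contains the Newton polytope.

**Theorem 2** *Let $f$ be a polynomial that depends on every variable, and let $\delta\in(0,1)$. There are $\varepsilon>0$ and $n_0$, depending only on $f$ and $\delta$, such that the following statements hold for $n\ge n_0$, generic $\mathsf X$, and sufficiently small $\eta$.*

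*(a) For the preconditioning method, and uniformly over the rescalings with all $\gamma_l^2\ge\eta^\varepsilon$, the function $J$ has a minimizer. Every minimizer has $\phi_l=\eta^{a_l}$ with*
$$(1-\delta)\,t_n\omega_l\le a_l\le(1+\delta)\,t_n\omega_l . \tag{17}$$

*(b) For a fixed rescaling $\gamma$, every minimizer satisfies $\theta_l\asymp\eta^{a_l^*}$, with constants that may depend on $\gamma$, for some minimizer $a^*>0$ of the convex function*
$$\Phi(a)=Nh(a)+\sum_{\alpha\in\mathbb N_0^d}\max(0,\,1-a\cdot\alpha). \tag{18}$$

*Proof* See Section 10. ∎

*Remark 2* The exponents do not depend on the sizes of the nonzero coefficients of $f$. For $f=x_1^2+10^{-6}x_2^4$ and a fixed rescaling, $\omega=(1/2,1/4)$. For large $n$ we then have $\theta_2/\theta_1\to\infty$ as $\eta\to0$, although $x_2$ has almost no effect on $f$. This is a precise form of the observation in [9] that fitted length scales respond to nonlinearity rather than relevance.

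*Remark 3* Theorem 2 also holds for the rational quadratic kernel with a fixed shape parameter. That kernel satisfies Eq. (9) with $z$ multiplied by the square root of an independent gamma variable. The proof uses only that $z$ has a density and finite moments, and that the kernel and its first two derivatives vanish at infinity.

## 7 Results and discussion

### 7.1 The smallest error with and without maximum likelihood

Let $E_{\rm opt}$ be the infimum of $E$ over all rescalings, nuggets, and hyperparameters with $\kappa\le\kappa_{\max}$. The next theorem compares it with the error obtained from the likelihood.

**Theorem 3** *Let $f$ have full degree $p\ge6$. There are positive constants $C_1$, $C_2$, and $n_0$, depending only on $f$, such that the following statements hold for $n\ge n_0$, generic $\mathsf X$, and sufficiently large $\kappa_{\max}$.*

*(a) The smallest error satisfies*
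$$\kappa_{\max}^{-1/2+C_1n^{-1/d}}\le E_{\rm opt}\le\kappa_{\max}^{-1/2+C_2n^{-1/d}}. \tag{19}$$

*(b) Let the nugget be given by Eq. (7). For every rescaling, even one that depends on the data and on $\kappa_{\max}$, every solution of Eq. (6) has*
$$E\ge\kappa_{\max}^{-1/2+C_1n^{-1/(d+1)}}. \tag{20}$$
*The same bound holds for the preconditioning method.*

*(c) With this nugget, the preconditioning method and the solutions of Eq. (6) for a fixed rescaling satisfy $E\le\kappa_{\max}^{-1/2+C_2n^{-1/(d+1)}}$. Here the required size of $\kappa_{\max}$ may depend on the rescaling.*

*Proof* Constant factors can be absorbed by adjusting $C_1$ and $C_2$, since $\kappa_{\max}$ is large.

(a) The lower bound follows from Theorem 1(b), because $D/(2D+1)=1/2-1/(4D+2)$ and $D\le(d!\,N)^{1/d}$.

For the upper bound, take $\gamma_l=1$, the nugget from Eq. (7), and $\phi_l=\eta^{1/r}$ with $r=\lfloor n^{1/d}\rfloor$. The constraint holds because $\theta_l\le1/2$. At most $r^d\le n$ exponents have $|\alpha|<r$, so Proposition 1 gives $E\lesssim\eta^{(1-p/r)/2}$.

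(b) Apply Theorem 2 with $\delta=1/2$, and let $\varepsilon_n=t_n\min_l\omega_l/4$. This number has order $n^{-1/(d+1)}$, and it is smaller than $\varepsilon$ for large $n$.

Suppose first that all $\gamma_l^2\ge\eta^{\varepsilon_n}$. The unconstrained minimizers of $J$ have $\phi_l\le\eta^{2\varepsilon_n}$ and $\theta_l\le\eta^{\varepsilon_n}\le1/2$. They satisfy the constraint, so they are exactly the solutions of Eq. (6). Eq. (14) then gives $E\gtrsim\eta^{1/2-\varepsilon_n}$. The same argument applies to the preconditioning method, with its own $t_n$ and $\omega$.

Suppose next that some $\gamma_l^2<\eta^{\varepsilon_n}$. Any hyperparameters that satisfy the constraint have $\lambda+\eta\ge\theta_+/\kappa_{\max}$. Hence either $\lambda\ge\theta_+/(2\kappa_{\max})$ or $\theta_+\le2\eta\kappa_{\max}\lesssim1$. In both cases $\lambda+\eta/\theta_+\gtrsim\eta\theta_+$. Moreover,
$$\theta_+/\phi_{\min}\ge\theta_l/\phi_l=\gamma_l^{-2}>\eta^{-\varepsilon_n}.$$
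Eq. (14) now gives $E\gtrsim\eta^{(1-\varepsilon_n)/2}$.

(c) These methods fall under the first case of part (b). By Eq. (17), all $a_l$ and $h(a)$ have order $n^{-1/(d+1)}$. The number of exponents with $a\cdot\alpha<1$ thus has order $n^{d/(d+1)}$, which is at most $n$ for large $n$. Proposition 1 gives the result. ∎

For large $n$, the ratio of the error in part (b) to $E_{\rm opt}$ grows at least as a positive power of $\kappa_{\max}$. The upper bound in part (a) uses the same nugget and no rescaling, so this loss is due to the selection of the hyperparameters.

### 7.2 Rosenbrock test case

Lemma 4 also gives exact exponents for small $n$. The experiment in Section 10.2 of [7] uses $d=2$, $n=10$, an isotropic rescaling $\gamma_1=\gamma_2=\tau$, and the Rosenbrock function
$$f=10(x_2-x_1^2)^2+(1-x_1)^2 . \tag{21}$$
The square on the first bracket is missing from Eq. (20) of [7], which we take to be a misprint.

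**Theorem 4** *In this setting, let $\nu=\eta\max(1,\tau^2)$. For almost every $\mathsf X$, if $\tau^2\ge\eta^{1/4}$ and $\nu>0$ is sufficiently small, then $J$ has a minimizer and every minimizer satisfies*
$$\theta_1\asymp\tau^{-2}\nu^{1/8},\qquad\theta_2\asymp\tau^{-2}\nu^{1/4}. \tag{22}$$
*For fixed $\tau$, the error satisfies $E\asymp\eta^{1/4}$ as $\eta\to0$, with constants that may depend on $\tau$.*

*Proof* See Section 11. ∎

For fixed $\tau$ and the nugget from Eq. (7), the constraint is inactive in the limit and the error has order $\kappa_{\max}^{-1/4}$.

Eq. (22) gives log-log slopes with respect to $\tau$ of $(-2,-2)$ for $\tau<1$ and $(-7/4,-3/2)$ for $\tau>1$. To leading order, the departure from $-2$ is therefore twice as large for $\theta_2$ as for $\theta_1$. The fitted slopes $(-1.9,-1.8)$ in [7] lie between the two regimes and have this ratio. Since the theorem is asymptotic and the experiment used $\eta=10^{-7}$, the comparison is only a consistency check.

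## 8 Conclusions

For polynomials of full degree at least six, a bound $\kappa_{\max}$ on the condition number prevents the uniform error from reaching $\kappa_{\max}^{-1/2}$ as $\kappa_{\max}\to\infty$. This holds for every diagonal rescaling, nugget, and choice of hyperparameters. For generic points and large $n$, the order of the shortfall in the exponent was determined both for optimal hyperparameters and for maximum likelihood with the nuggets of [7,8]. The latter is larger, and neither rescaling nor diagonal preconditioning changes its order.

The constants depend on the evaluation points, and the error is measured over a fixed domain. The results therefore do not limit the local accuracy of an optimizer whose points cluster near a minimum.

## 9 Proofs for Section 5

### 9.1 Proof of Lemma 2

Fix $l$ and let $\Lambda=\max(1,\phi_l)$. Use Eq. (11) with $P=\prod_j(x_l-x_{jl})^2$. The right side is a polynomial of degree at most $2n+p$. For any fixed $R>4n+p$ we thus have
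$$\partial_l^{R-2n}\prod_j\big(\partial_l+2\phi_l(x_l-x_{jl})\big)^2u=0 .$$
This is a monic differential equation of order $R$ in $x_l$. The coefficient of $\partial_l^{R-r}$ has degree at most $r$ in $\phi_l$, so it is $O(\Lambda^r)$ on $[-1,1]$.

Let $\|\cdot\|$ be the maximum norm along a segment of $\Omega$ on which only $x_l$ varies. Taylor's theorem and the equivalence of norms for polynomials, applied on subintervals of length $\delta\le1$, give
$$\|\partial_l^mu\|\le C\big(\delta^{-m}\|u\|+\delta^{R-m}\|\partial_l^Ru\|\big),\qquad 0\le m<R. \tag{23}$$
Inserting Eq. (23) into the differential equation yields
$$\|\partial_l^Ru\|\le C\sum_{r=1}^R(\Lambda\delta)^r\big(\delta^{-R}\|u\|+\|\partial_l^Ru\|\big).$$
Choose $\delta$ so that $\Lambda\delta$ is a small constant. Then $\|\partial_l^Ru\|\lesssim\Lambda^R\|u\|$, and Eq. (23) gives $\|\partial_l^mu\|\lesssim\Lambda^m\|u\|$ for all $m\le R$.

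The derivatives of $u$ in the other variables satisfy the same equation. The estimate can therefore be applied to one variable after another. ∎

## 10 Proofs for Section 6

### 10.1 Proof of Theorem 2

For the preconditioning method we may set $b=a$, since removing the factor two from $\gamma_l^2$ changes $J$ by $O(1)$.

*Step 1: Counting monomials.* Assume $\phi_{\max}\le\phi_0$, so that $a>0$. Let $\rho(t)\ge0$ be $\dim V(t)$ minus the number of unit vectors of level at most $t$.

A basis of smallest total level is obtained greedily, and it has exactly $\dim V(t)$ elements of level at most $t$. Comparing it with the basis of unit vectors gives
$$w=N+n\sum_lb_l-\int_0^\infty\rho(t)\,dt .$$
Lemma 4 therefore reads $J=J_0+\Psi L+O(1)$, where $J_0$ does not depend on $a$ and
$$\begin{aligned}
\Psi&=Ns+\int_0^\infty\rho, & J_0&=-\Big(N+n\sum_lb_l\Big)L &&\text{for a constant rescaling},\\
\Psi&=Ns-n|a|+\int_0^\infty\rho, & J_0&=-NL &&\text{for preconditioning}.
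\end{aligned}$$

Let $m(t)$ be the number of exponents with $a\cdot\alpha\le t$. We always have $\rho(t)\le m(t)$ and $s\le h(a)$. Also, $\rho(t)=0$ once $t$ reaches the levels of all the unit vectors.

For $t<1$, no unit vector in the block of function values has level at most $t$. Projecting onto this block and using genericity gives $s\ge0$, and
$$\rho(t)\ge\min(m(t),n)\ \ \text{for }t<1,\qquad s\ge\min(h(a),1)\ \ \text{if }m(1)+|\mathcal S|\le n. \tag{24}$$
Attaching a unit cube to each exponent and comparing volumes gives, for $t\ge0$,
$$\frac{t^d}{d!\prod_la_l}\le m(t)\le\frac{(t+|a|)^d}{d!\prod_la_l}. \tag{25}$$

*Step 2: A trial point.* Define
$$\Phi_0(a)=NH(a)+\frac1{(d+1)!\prod_la_l}.$$
Eq. (16) gives $\Phi_0(t_nz)=Nt_nF(z)$, where
$$F(z)=H(z)+\frac{\prod_l\omega_l}{d\prod_lz_l}.$$
The function $F$ does not depend on $n$ and has compact sublevel sets in $(0,\infty)^d$. It satisfies $F\ge H+H^{-d}/d\ge1+1/d$, with equality throughout only at $z=\omega$.

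Thus $a^0=t_n\omega$ minimizes $\Phi_0$. By Step 1,
$$\Psi(a^0)\le M_n:=(1+\varepsilon+2|a^0|)^{d+1}\,\Phi_0(a^0).$$
For $\varepsilon\le1$, both $M_n$ and $\Phi_0(a^0)$ have order $n^{d/(d+1)}$, with constants that depend only on $f$.

*Step 3: Points with $\Psi(a)\le M_n+1$.* For preconditioning, every generator of level below $a_l$ vanishes in the block of $\partial_l$, while $\boldsymbol y$ does not. Hence $s\ge a_l$ for each $l$, and $Ns-n|a|\ge ns$. For both methods we therefore have $\Psi\ge ns+\int\rho$.

For large $n$ this implies $s<1$. By Eq. (24), it also implies $m(1/2)\le2M_n+2$. The map $\alpha\mapsto\lfloor\alpha/2\rfloor$ is at most $2^d$-to-one, so for large $n$,
$$m(1)\le2^dm(1/2)\le n-|\mathcal S|.$$
Eq. (24) now gives $s=h(a)$ and $\rho=m$ on $[0,1)$. With Eq. (25),
$$M_n+1\ge\Psi(a)\ge NH(a)+\int_0^1m(t)\,dt\ge\Phi_0(a). \tag{26}$$
The ratio $(M_n+1)/\Phi_0(a^0)$ is arbitrarily close to one if $\varepsilon$ is small and $n$ is large. The properties of $F$ then imply Eq. (17).

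*Step 4: Part (a).* If $\phi_{\max}\ge\phi_0$, Lemma 5 gives $J\ge J_0+nL-O(1)$ for both methods, and $n>M_n+1$ for large $n$. For small $\eta$, any point at which $J$ does not exceed its value at $a^0$ must therefore have $\phi_{\max}\le\phi_0$ and $\Psi\le M_n+1$. By Step 3, all such points lie in the compact set given by Eq. (17). Since $J$ is continuous, part (a) follows.

*Step 5: Part (b).* Replacing a fixed $\gamma$ by $(1,\dots,1)$ changes $J$ by $O(1)$, so we may use $\Psi$ with $b=0$. The sum in Eq. (18) equals $\int_0^1m(t)\,dt$. Hence $\Psi\le\Phi$ everywhere, and Eq. (26) gives $\Psi\ge\Phi$ at a minimizer $a$ of $J$. It follows that
$$\Phi(a)\le\min\Phi+O(1/L).$$

Since $\Phi\ge\Phi_0$, the minimizers of $\Phi$ and of $J$ lie in a fixed compact box in $(0,\infty)^d$. On this box $\Phi$ is the maximum of finitely many affine functions, so it grows at least linearly with the distance from its set of minimizers. Thus $a=a^*+O(1/L)$ for some minimizer $a^*$, which means that $\phi_l\asymp\eta^{a_l^*}$. ∎

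## 11 Proofs for Section 7

### 11.1 Ranks for ten points

Let $\mathcal Q_k$ be the span of the monomials with $\alpha_1+2\alpha_2\le k$. The space $\mathcal Q_7$ has 20 monomials, whose exponents sum to $(50,20)$. The space $\mathcal Q_8$ has 25 monomials, whose exponents sum to $(70,30)$. The following lemma is proven by moving points onto lines, as in [5].

**Lemma 6** *Almost every set of ten points in the plane has the following properties.*

*(i) The map $T$ is injective on $\mathcal Q_8$.*

*(ii) The gradient evaluations have rank 20 on $\mathcal Q_8$ and rank at least 18 on $\mathcal Q_7$.*

*(iii) Let $\mathcal V$ be spanned by finitely many monomials and possibly $f$. On $\mathcal V$, the function evaluations have rank $\min(\dim\mathcal V,10)$, and $T$ has rank at least $\min(\dim\mathcal V,20)$.*

*Proof* These are countably many conditions, each stating that some minor is nonzero. It suffices to satisfy each of them with one configuration.

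(i) Place five points on $x_2=0$, four on $x_2=1$, and one on neither line. Let $P\in\mathcal Q_8$ satisfy $TP=0$. The five double zeros on $x_2=0$ give $P=x_2P_1$ with $P_1\in\mathcal Q_6$. The four double zeros on $x_2=1$ give $P_1=(x_2-1)P_2$ with $P_2\in\mathcal Q_4$.

Since $\partial_2P$ vanishes at these nine points, so does $P_2$. Restricting to the two lines in turn shows that $P_2$ is a constant multiple of $x_2(x_2-1)$. The tenth point then forces $P=0$.

(ii) Place seven points on $x_2=0$ and three on $x_2=1$. In $\mathcal Q_k$, consider
$$P_0+x_2P_1+x_2^2\big(P_2+(x_2-1)P_3\big),$$
where $P_i$ is a polynomial in $x_1$ of degree at most $k-2i$. The gradient evaluations are block triangular in $(P_0,P_1,P_2,P_3)$. The diagonal blocks evaluate $P_0'$ and $P_1$ at seven points, and $P_2'$ and $P_3$ at three points. Their ranks are $7,7,3,3$ for $k=8$ and $7,6,3,2$ for $k=7$.

(iii) Choose the points one at a time. A function evaluation can always reduce the dimension of a nonzero kernel by one. If the current kernel of $T$ contains independent polynomials $P$ and $Q$, then a point with $Q\ne0$ and $\nabla(P/Q)\ne0$ reduces its dimension by at least two. ∎

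### 11.2 Proof of Theorem 4

We measure levels in powers of $\nu$, so that $\phi_l=\nu^{a_l}$. For $\phi_{\max}\le\phi_0$, Lemma 4 becomes
$$J=\psi\ln(1/\nu)+O(1),\qquad\psi=30s-w .$$
If $\tau\le1$, the unit vectors for function values have level one and the others have a level in $[1,5/4]$. If $\tau\ge1$, the unit vectors for gradients have level one and the others have level at least one.

We have $s\le h(a)=\max(4a_1,2a_2)$. At $a^*=(1/8,1/4)$, the only generators of level below one are the 20 monomials of $\mathcal Q_7$. Thus $w\ge90/8+10=85/4$ and
$$\psi(a^*)\le15-85/4=-25/4. \tag{27}$$
For $\phi_{\max}\ge\phi_0$, Lemma 5 gives $J\ge-O(1)$, so this region can be discarded. Three cases remain. Let $\mathcal P(t)$ be the span of the monomials of level at most $t$.

*Case 1: $1\le s<h(a)$.* If $\tau\le1$, the basis of unit vectors gives $w\le35$, and so $\psi\ge-5$.

If $\tau\ge1$, then $V(s)$ contains the unit vectors for gradients. Either it also contains those for function values, or $f$ agrees at the points with an element of $\mathcal P(s)$. In the latter case $\dim\mathcal P(s)\ge10$ by Lemma 6(iii), because $f\notin\mathcal P(s)$. Either way $V(s)=\mathbb R^{30}$, so $w\le30s$ and $\psi\ge0$.

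*Case 2: $s<\min(1,h(a))$.* Now $Tf\in T\mathcal P(s)$ although $f\notin\mathcal P(s)$. Lemma 6(iii) gives $\dim\mathcal P(s)\ge20$, and it shows that 20 monomials of lowest level have independent images under $T$.

These monomials have mean level at most $2s/3$, by an averaging argument that also appears in [16]. They form a set that is closed under division. In each row $\alpha_2=\text{const}$, the mean of $a\cdot\alpha+a_1\alpha_1$ equals the level of the last monomial of the row, which is at most $s$. The same holds for $a\cdot\alpha+a_2\alpha_2$ in each column. Adding the two bounds proves the claim.

The space $\mathcal P(s)$ contains Lagrange polynomials $\ell_j$ for the ten points. Also $a_1,a_2\le s$, since both gradient blocks of $\boldsymbol y$ are nonzero. The polynomials $\ell_j^2$ and $(x_l-x_{jl})\ell_j^2$ show that $V(3s)=\mathbb R^{30}$. The $\ell_j$ and the unit vectors for gradients show that $V(5/4)=\mathbb R^{30}$. Hence
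$$w\le\tfrac{40}3s+10\min(3s,\tfrac54),\qquad \psi\ge\tfrac{50}3s-10\min(3s,\tfrac54)\ge-\tfrac{50}9 .$$

*Case 3: $s=h(a)$.* Lemma 6 provides two bases, by parts (i) and (ii) if $\tau\le1$ and by parts (i) and (iii) if $\tau\ge1$. The first consists of the 25 monomials of $\mathcal Q_8$ and five unit vectors of level one. The second consists of the 20 monomials of $\mathcal Q_7$, at most two further monomials of $\mathcal Q_8$, and unit vectors of level one.

Write $a=(1/8+r_1,\ 1/4+2r_2)$ and $r=\max(r_1,r_2)$. Each basis has total level $85/4+S_1r_1+S_2r_2$. For the first basis, $(S_1,S_2)=(70,60)$. For the second, $S_1\ge50$, $S_2\ge40$, and $S_1+S_2\le106$. Since $30s=15+120r$, either basis gives
$$\psi+\tfrac{25}4\ge(120-S_1-S_2)\,r+S_1(r-r_1)+S_2(r-r_2).$$
Using the first basis when $r\le0$ and the second when $r>0$, we find
$$\psi\ge-\tfrac{25}4+10\max(|r_1|,|r_2|). \tag{28}$$

Cases 1 and 2 have $\psi\ge-50/9>-25/4$. By Eqs. (27) and (28), for small $\nu$ every point at which $J$ does not exceed its value at $a^*$ has $a=a^*+O(1/\ln(1/\nu))$. A minimizer therefore exists, and every minimizer has $\phi_1\asymp\nu^{1/8}$ and $\phi_2\asymp\nu^{1/4}$. This is Eq. (22).

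*The error.* Fix $\tau$, so that $\nu\asymp\eta$. Then $q\lesssim\|f\|_\phi^2\lesssim\eta^{-1/2}$, and $\phi^\alpha\lesssim\eta$ for each fixed monomial outside $\mathcal Q_7$. As in Proposition 1, $u=P+O(\sqrt{\eta q})$ with $P\in\mathcal Q_7$, and the same estimate holds for the first derivatives. Eq. (4) gives $\|Tu\|\lesssim\sqrt{\eta q}$. Lemma 6(i) thus yields $E\lesssim\sqrt{\eta q}\lesssim\eta^{1/4}$.

For the lower bound, multiply $\partial_2f=\partial_2g-\partial_2u$ on the line $x_2=0$ by $e^{\phi_1x_1^2}$, and compare the coefficients of $x_1^6$. The left side gives $-10\phi_1^2$. By Lemma 2, the term with $u$ gives $O(E)$. For the term with $g$ we use
$$e^{\phi_1x_1^2}\,\partial_2k\big((x_1,0),\boldsymbol x'\big)=2\phi_2x_2'\,e^{2\phi_1x_1x_1'}\,k(0,\boldsymbol x').$$
Its coefficient is therefore $O(\phi_1^6\phi_2\|\boldsymbol c\|)=O(\eta\|\boldsymbol c\|)$, which is $O(E)$ by Eq. (4) and Lemma 2. Hence $E\gtrsim\phi_1^2\asymp\eta^{1/4}$. ∎
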